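# THE NUMERICAL BOOTSTRAP AT AN UNKNOWN RATE

Claude

*Autonomous unpublished manuscript*

The numerical bootstrap of Hong and Li gives pointwise valid inference for M-estimators when the rate of convergence is known and the step size is of larger order than $n^{-1/2}$. This paper gives versions that use the step $a/\sqrt n$, for any constant $a>0$, and never use the rate. They return confidence regions for the whole parameter vector. For i.i.d. data, under entropy, envelope, Lindeberg and nondegeneracy conditions, one version is asymptotically valid along drifting sequences, with no limit distribution and no expansion of the population criterion. Under further growth and nondegeneracy conditions, a second version is asymptotically exact when the population criterion is asymptotically even about its maximizer, as a locally quadratic criterion is. Under conditions of Kim–Pollard type, both regions shrink at the rate of the estimator. We also give a drifting cube root model in which the second version is exact although the distribution of the estimator cannot be estimated consistently.

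*MSC2020 subject classifications.* 62F40, 62F25.
*Key words and phrases.* Numerical bootstrap, M-estimation, cube root asymptotics, exchangeability, uniform validity.

**1. Introduction.** We construct confidence regions from an M-estimation criterion without knowing how fast its maximizer converges. The starting point is the numerical bootstrap of Hong and Li [11]. For a fixed distribution, a locally quadratic population criterion and a known rate $n^\gamma$, their Theorem 4.1 shows that the method estimates the limit law consistently if $\epsilon_n\downarrow0$ and $\sqrt n\epsilon_n\to\infty$. We arrange the bootstrap weights so that the noise in the sample criterion and the noise in the bootstrap criteria are asymptotically exchangeable. Then $\sqrt n\epsilon_n$ can be any positive constant, and $\gamma$ is not needed. Under the local conditions of their theorem, together with standard global conditions for consistency, we obtain regions with asymptotically exact coverage and diameter $O_p(n^{-\gamma})$. The quadratic expansion can be weakened to asymptotic evenness and a growth bound, and the distribution and the constraint set can vary with $n$.

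Section 2 describes the method, and Section 2.1 compares it with earlier procedures. Section 3 gives drifting sequences along which intervals based on an estimated limit law fail while the new regions remain exact. Section 4 contains the main theorem and its consequences for nonsmooth and smooth criteria. Section 4.1 treats constraints. Section 4.2 shows by a counter example that the exact versions can fail without evenness, in a model where the conservative version remains valid. Proofs are in the Appendix.

**2. A numerical bootstrap with a step of order $n^{-1/2}$.** Let $z_1,\dots,z_n$ be i.i.d. from $P$, with empirical measure $P_n$. Let $\theta_0$ maximize $P\pi(\cdot,\theta)$, and let $\hat\theta_n$ maximize $P_n\pi(\cdot,\theta)$, over a set $C\subset\mathbb R^d$. The method of [11] maximizes $(P_n+\epsilon_n\hat{\mathcal G}_n^*)\pi(\cdot,\theta)$, where $\hat{\mathcal G}_n^*$ is a bootstrap empirical process. The step is large so that the bootstrap noise swamps the sampling noise. The rate is then needed to return to the scale of the sample.

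To motivate an alternative, consider an idealized criterion $X(h)=-D(h)+G(h)$, where $h=\theta-\theta_0$, the function $D\ge0$ is unknown, and $G$ is a centered Gaussian process. Take independent copies $G_0',\dots,G_B'$ of $G$ and $\lambda\in(0,1)$, and put
$$G_b=\lambda G+\sqrt{\lambda(1-\lambda)}\,G_0'+\sqrt{1-\lambda}\,G_b',\qquad b=1,\dots,B .$$
Each $G_b$ has the covariance of $G$, and any two of $G,G_1,\dots,G_B$ have $\lambda$ times that as cross-covariance. These processes are therefore exchangeable. Replacing $G$ by $X$ in the display gives the computable process $X_b=-\lambda D+G_b\ge-D+G_b$. Ranking $\sup X$ among the $\sup X_b$ thus gives a valid test for every $D$ and every $\lambda$.

This test can be conservative, because $D$ has been flattened. If $D(h)=D(-h)$, however, all of $D$ lies in the even part of $X$, and the odd part is pure noise. One can then keep the even part and redraw the odd part. This gives an exact test if the two parts are independent. If they are not, they become independent when the even part of $aG_0'$ is added to the first and the odd part of $G_0'/a$ is subtracted from the second.

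We now define the sample versions. Let $\xi_{bi}$, for $b\ge0$ and $i\le n$, be independent Rademacher variables that are independent of the data, and fix $a>0$. For a candidate $\theta\in C$ and $b=0,\dots,B$, let
$$X_b(\theta,h)=\sum_{i=1}^n\Big[A_{bi}^+\{\pi(z_i,\theta+h)-\pi(z_i,\theta)\}+A_{bi}^-\{\pi(z_i,\theta-h)-\pi(z_i,\theta)\}\Big].$$
We use three choices of weights.

- The *shared scheme* has $\lambda=(1+a^2)^{-1/2}$, $A^-_{bi}=0$, $A^+_{0i}=1$ and
$$A_{bi}^+=\lambda+\sqrt{\lambda(1-\lambda)}\,\xi_{0i}+\sqrt{1-\lambda}\,\xi_{bi},\qquad b\ge1.$$
Each draw is $n\lambda$ times a wild numerical bootstrap criterion with step $\epsilon_n=a/\sqrt n$.

- The *weighted mirror scheme* has $w_i=1+a\xi_{0i}$, $v_i=1-\xi_{0i}/a$ and
$$A_{0i}^\pm=\tfrac12(w_i\pm v_i),\qquad A_{bi}^\pm=\tfrac12(w_i\pm\xi_{bi}v_i),\quad b\ge1 .$$
The even part of the criterion receives a numerical bootstrap perturbation with step $a/\sqrt n$. The odd part receives the same perturbation with step $-1/(a\sqrt n)$.

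- The *plain mirror scheme* uses the last display with $w_i=v_i=1$. It has no constant to choose, and for $b\ge1$ it reduces to $X_b(\theta,h)=\sum_i\{\pi(z_i,\theta+\xi_{bi}h)-\pi(z_i,\theta)\}$.

The mirror schemes evaluate $\pi$ outside $C$, so for them we take $\pi$ to be defined on $\mathbb R^d$. If $\pi$ is given only on a closed set with $\theta_0$ in its interior, it can be extended by using a nearest point of that set.

In each scheme, let $T_b(\theta)=\sup_{h\in C-\theta}X_b(\theta,h)\ge0$, and define
$$p(\theta)=\frac{1+\#\{1\le b\le B:T_b(\theta)\ge T_0(\theta)\}}{B+1},\qquad \mathcal I_n=\{\theta\in C:p(\theta)>\alpha\}.$$
Throughout, $\alpha\in(0,1)$, $B$ is either fixed or tends to infinity, and $k=\lfloor\alpha(B+1)\rfloor\ge1$. We call $\mathcal I_n$ *valid* if $\liminf_n\mathbb P(\theta_0\in\mathcal I_n)\ge1-\alpha$. We call it *exact* if $\mathbb P(\theta_0\notin\mathcal I_n)-k/(B+1)\to0$. An exact region has limiting coverage $1-\alpha$ when $\alpha(B+1)$ is an integer or $B\to\infty$.

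2.1. *Comparison with other methods.* Subsampling and the $m$-out-of-$n$ bootstrap can be combined with an estimate of a polynomial rate [4, 15], and the supplement to [11] sketches the same device. These methods require tuning sequences and a limit law. The reshaped bootstrap [7] does not use the rate, but it requires a quadratic expansion and a consistent Hessian estimate. For Grenander-type estimators, [8] allows a monomial drift of unknown degree. Li [17] treats constrained estimators with a known rate.

The closest methods that avoid estimating a limit law are the following. The HulC [13] splits the sample and is exact for a scalar functional if the estimator is asymptotically median unbiased. The conditions of [11] allow asymmetric covariance kernels and boundary points, and do not supply this property. The sample splitting regions of Takatsu and Kuchibhotla [20] adapt to the rate and are valid without entropy conditions, but are conservative in general. Rosen and Ura [19] obtain finite sample validity in the binary response model from a least favorable distribution. To our knowledge, no earlier procedure is exact with diameter $O_p(r_n)$ under the conditions of Theorem 4.2(b) below, where the rate $r_n$ is unknown and need not be a power of $n$.

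Several ingredients are borrowed.

- The common component in the shared scheme is the parallel construction of Besag and Clifford [5].
- Shrinking an unknown nonpositive drift is moment selection [2]. For a fixed amount of selection, [1] uses a numerical size correction.
- Holding fixed the part of a process that carries an unknown mean follows [3].
- The reciprocal steps are a form of data fission [16].
- Sign changes under approximate symmetry are studied in [6] and, for smooth scores, in [10].

The method has costs. It requires $B+1$ maximizations for each candidate $\theta$. Exactness concerns the whole vector, so projections onto coordinates can be conservative. The shared and weighted schemes depend on the signs $\xi_{0i}$ even when $B\to\infty$. Our results are asymptotic, and we make no finite sample comparison of length.

**3. Local analysis.** Theorem 4.1 of [11] concludes that the law of the estimator is estimated consistently. This section shows that no method can retain that conclusion along the drifting sequences that we allow. For this reason our main theorem is stated in terms of coverage and diameter. The contiguity argument is of the kind used in [14].

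Let $z=(x,y)$, where $x$ is uniform on $[-1,1]$, $y\in\{-1,1\}$ and $\mathbb E(y\mid x)=\mu(x)$. Take
$$\pi(z,\theta)=y1\{x\ge\theta\},\qquad C=[-1,1].\tag{3.1}$$
Under $P$, let $\mu(x)=x/2$. For $\ell\ge1$, let $P^{n,\ell}$ have $\mu(x)=x/(2\ell^2)$ when $|x|\le\ell n^{-1/3}$, and $\mu(x)=x/2$ otherwise. In every case the unique population maximizer is $\theta_0=0$.

**THEOREM 3.1.** *In the model (3.1), the following hold.*

(a) *Let $I_n$ be any possibly randomized set such that, for some constant $q$, $I_n\subset[\hat\theta_n-qn^{-1/3},\hat\theta_n+qn^{-1/3}]$ with probability tending to one under $P$. Then*
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb P^{n,\ell}(\theta_0\in I_n)=0 .$$

(b) *For large $\ell$, no estimator of the distribution function of $n^{1/3}|\hat\theta_n-\theta_0|$ is pointwise consistent under both $P$ and $P^{n,\ell}$.*

(c) *For every $\ell$, both mirror schemes are exact under $P^{n,\ell}$, and their regions have diameter $O_p(n^{-1/3})$.*

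Part (a) applies to every interval built from consistent estimates of the quantiles of the limit law. This includes the usual intervals from the numerical bootstrap, the reshaped bootstrap and subsampling.

**4. Coverage and diameter for M-estimators.** We allow $P$, $C$ and $\theta_0$ to depend on $n$, and suppress this in the notation. Define
$$g_u=\pi(\cdot,\theta_0+u)-\pi(\cdot,\theta_0),\quad \Delta(u)=-Pg_u,\quad e_u=\tfrac12(g_u+g_{-u}),\quad o_u=\tfrac12(g_u-g_{-u}).$$
Let $\mathcal U=C-\theta_0$ for the shared scheme and $\mathcal U=\mathbb R^d$ for the mirror schemes. For a sequence $\delta_n>0$ and $K\ge1$, let
$$U_K=\{u\in\mathcal U:\Delta(u)\le K\delta_n\}.$$
The sequence $\delta_n$ is the order of the excess risk of $\hat\theta_n$. It appears in the assumptions but not in the procedure.

We call a family of classes $\mathcal F$ with envelopes $F$ *uniformly manageable* if there is a nonincreasing $\Psi$ with $\int_0^1\sqrt{\log\Psi}<\infty$ that has the following property. For every probability measure $Q$ with $0<QF^2<\infty$ and every $x\in(0,1]$, each class is covered by at most $\Psi(x)$ balls of radius $x(QF^2)^{1/2}$ in $L^2(Q)$. We assume throughout that suprema and maximizers are measurable and that the classes to which we apply maximal inequalities are pointwise measurable.

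**THEOREM 4.1** (Numerical bootstrap at an unknown rate). *Suppose that there are $\delta_n>0$, $\beta\in[0,1)$ and $L\ge1$ such that the following hold for all large $n$ and all $K\ge1$, with limits taken at fixed $K$.*

(A1) *$\theta_0\in C$, and $0\le\Delta(u)<\infty$ for $u\in\mathcal U$.*

(A2) *The classes $\{g_u:u\in U_K\}$ have envelopes $F_K$ and are uniformly manageable over $n$ and $K$.*

(A3) *$PF_K^2\le LK^{2\beta}n\delta_n^2$.*

(A4) *$PF_K^21\{F_K>tn\delta_n\}=o(n\delta_n^2)$ for every $t>0$.*

(A5) *$\lim_{\tau\downarrow0}\limsup_n\mathbb P(0<T_0(\theta_0)\le\tau n\delta_n)=0$.*

*For the mirror schemes, suppose also:*

(A6) *$\Delta(-u)\le L\{\Delta(u)+\delta_n\}$ and $\Delta(u+u')\le L\{\Delta(u)+\Delta(u')+\delta_n\}$ for all $u,u'$.*

(A7) *$\sup_{u\in U_K}|\Delta(u)-\Delta(-u)|=o(\delta_n)$.*

(A8) *$Pe_u^2\le LPo_u^2+o(n\delta_n^2)$ uniformly over $u\in U_K$.*

*For the plain mirror scheme only, suppose also:*

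(A9) *$\sup_{u,u'\in U_K}|P(g_ug_{u'}-g_{-u}g_{-u'})|=o(n\delta_n^2)$.*

*Then, for every fixed $a>0$:*

(a) *$\mathcal I_n$ is valid.*

(b) *For the mirror schemes, $\mathcal I_n$ is exact if $\mathbb P(T_0(\theta_0)=0)\to0$.*

(c) *$\lim_{K\to\infty}\liminf_n\mathbb P(\mathcal I_n\subset\theta_0+\operatorname{conv}U_K)=1$.*

Conditions (A1)–(A3) are the usual conditions for a rate of convergence. They place $\hat\theta_n-\theta_0$ in $U_K$ with high probability, so part (c) gives the region the same bound as the estimator, in every direction. Condition (A4) is a Lindeberg condition. Conditions (A5) and (A8) prevent the ranking from being decided by remainder terms. Nothing requires the rescaled drift, covariance or constraint set to converge. Because the theorem holds along sequences, its conclusions are uniform over any class of models in which every sequence satisfies the conditions.

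To see the main steps, write $X_b(\theta_0,h)/(n\delta_n)$ as a centered process $S_b(h)$ plus its mean. The weights make the covariance of $(S_0,\dots,S_B)$ asymptotically invariant under permutations of $b$. Hence the variables $\sup_h\{S_b(h)-\Delta(h)/\delta_n\}$ are asymptotically exchangeable, and an anti-concentration bound excludes ties above zero. For $b\ge1$, the actual mean is $-\lambda\Delta(h)/\delta_n$ in the shared scheme, which can only increase $T_b$. In the mirror schemes it is $-\{\Delta(h)+\Delta(-h)\}/(2\delta_n)$, which by (A7) makes no difference to first order.

There are two leading cases. The first is that of a nonsmooth criterion. For $R\in(0,\infty]$, let $G_R$ be an envelope of $\{g_u:|u|\le R\}$.

**THEOREM 4.2** (Nonsmooth criteria). *Let $P$ and $\theta_0$ be fixed, and let $C\ni\theta_0$ possibly depend on $n$. Suppose that for some $\rho>0$ and $L\ge1$:*

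(B1) *The classes $\{g_u:|u|\le R\}$, $R\in(0,\infty]$, are uniformly manageable, and $PG_R^2\le L(R\wedge1)^{2\rho}$.*

(B2) *For every $\eta>0$ there is $c_\eta$ with $PG_R^21\{G_R>c_\eta\}\le\eta R^{2\rho}$ for small $R$. Also $P|g_u-g_{u'}|\le L|u-u'|^{2\rho}$ for $u,u'$ near zero.*

(B3) *The limit $\Sigma(s,t)=\lim_{r\downarrow0}r^{-2\rho}Pg_{rs}g_{rt}$ exists, and $\Sigma(s,s)+\Sigma(t,t)>2\Sigma(s,t)$ for $s\ne t$.*

(B4) *$L^{-1}\varphi(|u|\wedge1)\le\Delta(u)\le L\varphi(|u|\wedge1)$ on $\mathcal U$. Here $\varphi$ is continuous on $[0,1]$, $\varphi(r)\le L\varphi(r/2)$, and $\varphi(r)/r^\kappa$ is positive and nondecreasing on $(0,1]$ for some $\kappa>2\rho$.*

(B5) *Let $r_n>0$ solve $n\varphi(r_n)^2=r_n^{2\rho}$. For every $t\in(0,1)$, $C$ contains a point at distance $(t+o(1))r_n$ from $\theta_0$.*

*Then the following hold, and in (a)–(c) we have $\sup_{\theta\in\mathcal I_n}|\theta-\theta_0|=O_p(r_n)$.*

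(a) *The shared scheme is valid.*

(b) *If $\Delta(u)/\Delta(-u)\to1$ as $u\to0$, the weighted mirror scheme is exact.*

(c) *If in addition $\Sigma(s,t)=\Sigma(-s,-t)$, the plain mirror scheme is exact.*

(d) *In case (c), suppose further that $\Delta(u)=\frac12u'Hu+o(|u|^2)$ with $H$ positive definite, that $C$ contains a fixed neighborhood of $\theta_0$, and that $B$ is fixed. Let $\hat h_b$ maximize $X_b(\theta_0,\cdot)$ over $C-\theta_0$, with $\hat h_0=\hat\theta_n-\theta_0$, and let $\gamma=1/(4-2\rho)$. Then $n^\gamma(\hat h_0,\dots,\hat h_B)$ converges weakly to an exchangeable vector. Each coordinate has the law of*
$$\mathcal J=\arg\max_h\{\mathcal Z_0(h)-\tfrac12h'Hh\},$$
*where $\mathcal Z_0$ is a centered Gaussian process with covariance $\Sigma$.*

We compare these conditions with those of [11, Theorem 4.1]. Near $\theta_0$, (B1) consists of their (iv) and (viii). Condition (B2) consists of their (x) and (xi), with (x) read for every $\eta$ as in [12]. Condition (B3) is their (vi) with their nondegenerate increments. Their (v) gives (B4) locally with $\varphi(r)=r^2$, and it also gives the evenness in part (b). Their (iii) gives (B5). Where they assume consistency directly, we use the usual sufficient conditions for it: a well separated maximum, and a manageable global class with a square integrable envelope. With this substitution, part (b) covers their setting with $r_n=n^{-\gamma}$. Their step size condition (ix) and knowledge of $\gamma$ are not needed. The function $\varphi$ need not even be regularly varying.

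The extra condition in (c) holds whenever $\mathcal Z_0$ has stationary increments. In that case $2\Sigma(s,t)=V(s)+V(t)-V(s-t)$ for an even function $V$. The maximum score estimator is an example [7, 12].

When $2\rho>1$, condition (xi) of [11] makes $u\mapsto g_u$ locally constant in $L^1(P)$. As printed, their theorem therefore concerns $\rho\le1/2$, and their proof treats $\rho=1$ by a separate Lipschitz argument. The next result covers the smooth case.

**THEOREM 4.3** (Smooth criteria). *Let $P$ and $\theta_0$ be fixed, and let $C$ contain a fixed neighborhood of $\theta_0$. Assume (B1) with $\rho=1$, and that $\{G_R^2/R^2:R\le1\}$ is uniformly integrable. Assume that $\Delta(u)\ge L^{-1}(|u|\wedge1)^2$ on $\mathbb R^d$ and that, as $u\to0$,*
$$\Delta(u)=\tfrac12u'Hu+o(|u|^2),\qquad P(g_u-u'\psi)^2=o(|u|^2),$$
*with $H$ and $\Omega=P\psi\psi'$ positive definite. Then the plain mirror scheme is exact, and $\sup_{\theta\in\mathcal I_n}|\theta-\theta_0|=O_p(n^{-1/2})$. For fixed $B$ and $M$, uniformly over $|\theta-\theta_0|\le M/\sqrt n$,*
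$$T_0(\theta)=\tfrac n2(\theta-\hat\theta_n)'H(\theta-\hat\theta_n)+o_p(1),\qquad T_b(\theta)=\tfrac12\zeta_b'H^{-1}\zeta_b+o_p(1)\quad(b\ge1),$$
*where $\zeta_1,\dots,\zeta_B$ are asymptotically independent $N(0,\Omega)$ vectors.*

Thus, to first order, the plain scheme gives the usual quasi-likelihood ratio ellipsoid with a Monte Carlo critical value. When $\Omega=H$, this is the Wald ellipsoid.

4.1. *Constrained M-estimation.* Theorem 4.2 of [11] assumes that a fixed constraint set has an approximating cone at a fixed $\theta_0$. If that cone is not $\{0\}$, then (B5) holds. Condition (B5) also holds for every sequence of connected sets that contain $\theta_0$ and have diameter of larger order than $r_n$. Theorem 4.2 therefore allows $\theta_0$ to lie at any distance from the boundary, and it requires no cone.

The mirror schemes require $\theta_0$ to maximize the population criterion without the constraint. The shared scheme requires only a maximum over $C$. For a smooth criterion and a correctly specified constraint, one can apply Theorem 4.3 on a larger set and intersect the resulting region with the constraint set. The intersection does not change coverage.

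4.2. *An uneven criterion: A counter example.* In the model (3.1), take $\mu(x)=x/2$ for $x<0$ and $\mu(x)=x^3$ for $x\ge0$, and fix $B$. Then $\Delta(u)=u^2/8$ on $[-1,0]$ and $\Delta(u)=u^4/8$ on $[0,1]$. In each scheme, the finite dimensional distributions of $n^{-3/7}X_0(0,n^{-1/7}h)$, $h\ge0$, converge to those of $\sigma\mathcal B(h)-h^4/8$. Here $\mathcal B$ is a Brownian motion and $\sigma>0$. The supremum of this limit is almost surely positive, so $n^{-3/7}T_0(0)$ is bounded away from zero in probability.

For a mirror scheme and $b\ge1$, the mean of $X_b(0,h)$ is at most $-nh^2/16$. The peeling argument of Lemma A.1(a), with $(|u|\wedge1)^2$ in place of $\Delta$, gives $T_b(0)=O_p(n^{1/3})$. Since $3/7>1/3$, coverage tends to zero.

The shared scheme remains valid. Conditions (A1)–(A5) hold with $\delta_n=n^{-4/7}$ and $F_K=1\{|x|\le(8K\delta_n)^{1/4}\}$.

## APPENDIX

### A.1. List of commonly used symbols

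| Symbol | Meaning |
|---|---|
| $\bar\Delta(u)$ | $\Delta(u)/\delta_n$ |
| $\nu_b^\pm(u)$ | $(n\delta_n)^{-1}\sum_i\{A_{bi}^\pm g_u(z_i)-\mathbb E[A_{bi}^\pm g_u(z_i)]\}$ |
| $S_b(h)$ | $\nu_b^+(h)+\nu_b^-(-h)$ |
| $Y_b$ | $T_b(\theta_0)/(n\delta_n)$ |
| $\tilde Y_b$ | $\sup_{h\in C-\theta_0}\{S_b(h)-\bar\Delta(h)\}$ |
| $C_K$ | $(C-\theta_0)\cap U_K$ |
| $K'$ | $L(K+1)$ |

In the shared scheme $\nu_b^-\equiv0$, and statements about $g_{-h}$ are to be ignored. In the mirror schemes, (A6) gives $\pm C_K\subset U_{K'}$. The pair $(\mathbb EA^+_{bi},\mathbb EA^-_{bi})$ equals $(1,0)$ for $b=0$, so that $Y_0=\tilde Y_0$. For $b\ge1$ it equals $(\lambda,0)$ in the shared scheme and $(\frac12,\frac12)$ in the mirror schemes. Constants $c$ and $c_K$ do not depend on $n$ and may change from line to line.

### A.2. Proofs for the theorems

The proof of Theorem 4.1 uses four lemmas. Lemmas A.1, A.2 and A.4 assume the conditions of that theorem other than (A5).

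**Lemma A.1.** *Let $\nu$ be any of the processes $\nu_b^\pm$.*

(a) *We have $\mathbb E\sup_{U_K}|\nu|\le cK^\beta$. For every $t>0$, $\sup_{u\in\mathcal U}\{|\nu(u)|-t\bar\Delta(u)\}=O_p(1)$.*

(b) *For each $K$ there is a function $\omega_K$, with $\omega_K(\varepsilon)\to0$ as $\varepsilon\downarrow0$, such that*
$$\limsup_n\mathbb E\sup\big\{|\nu(u)-\nu(u')|:u,u'\in U_K,\ P(g_u-g_{u'})^2\le\varepsilon^2n\delta_n^2\big\}\le\omega_K(\varepsilon).$$

*Proof.* We use Theorem 5.2 of [9]. Let $\mathcal F$ have envelope $F$, let $\sup_{\mathcal F}\|f\|_2\le x\|F\|_2$ with $0<x\le1$, and put
$$J(x)=\int_0^x\sup_Q\sqrt{1+\log N(y\|F\|_{Q,2},\mathcal F,L^2(Q))}\,dy,$$
where $Q$ ranges over finitely supported probability measures. That theorem states that
$$\mathbb E\sup_{\mathcal F}|\sqrt n(P_n-P)f|\le c\Big\{J(x)\|F\|_2+\frac{\|\max_iF(z_i)\|_2\,J(x)^2}{x^2\sqrt n}\Big\}.\tag{A.1}$$
We apply it to the pairs formed by an observation and its weight. The weights are bounded by a constant $c_A\ge1$. Multiplying a class by a weight, and its envelope by $c_A$, preserves the entropy bound.

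(a) Take $x=1$, and use (A3) and $\|\max_iF(z_i)\|_2\le\sqrt n\|F\|_2$. This gives the first claim. By Markov's inequality on the shells $2^{j-1}<\bar\Delta\le2^j$,
$$\mathbb P\big(|\nu(u)|>t\bar\Delta(u)\text{ for some }u\notin U_{2^m}\big)\le\frac ct\sum_{j>m}2^{-j(1-\beta)}.$$
The right side tends to zero as $m\to\infty$. On $U_{2^m}$ the first claim applies.

(b) Let $\varepsilon\le1$. Apply (A.1) to the weighted functions $(g_u-g_{u'})/(\sqrt n\delta_n)$, with envelope $F=c_A\{1+2F_K/(\sqrt n\delta_n)\}$. Since $c_A\le\|F\|_2\le c_K$, we may take $x=c_A\varepsilon/\|F\|_2\in[\varepsilon/c_K,\varepsilon]$. For every $t>0$,
$$n^{-1}\mathbb E\max_iF(z_i)^2\le t^2+PF^21\{F>t\sqrt n\}=t^2+o(1)$$
by (A4). The second term of (A.1) therefore vanishes as $n\to\infty$. The first is at most $c_K\int_0^\varepsilon\sqrt{1+2\log\Psi}$. ∎

**Lemma A.2.** *Fix $B$, $K$ and $J$, and let $h_1,\dots,h_J\in C_K$ depend on $n$. Every subsequence has a further subsequence along which*
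$$(S_b(h_j))_{0\le b\le B,\,j\le J}\rightsquigarrow(V_j+O_{bj})_{0\le b\le B,\,j\le J}.$$
*Here $V,O_0,\dots,O_B$ are independent centered Gaussian vectors, and the $O_b$ have a common covariance matrix $\Lambda$. Along this subsequence,*
$$\limsup Pg_{\pm h_j}^2/(n\delta_n^2)\le c_0\Lambda_{jj},\tag{A.2}$$
*where $c_0$ depends only on $L$ and $a$.*

*Proof.* Write $\langle f,f'\rangle=Pff'/(n\delta_n^2)$. By (A3) we can pass to a subsequence along which all inner products among the $g_{\pm h_j}$ converge. Before centering, each summand of $S_b(h_j)$ is bounded by $cF_{K'}/(n\delta_n)$ and has mean $O(1/n)$. Hence (A4) gives Lindeberg's condition, and centering changes the covariances by $O(1/n)$. It remains to identify the covariances.

In the shared scheme, $\mathbb EA^+_{bi}A^+_{b'i}=\lambda+(1-\lambda)1\{b=b'\}$ for all $b,b'\ge0$. So $V$ has covariance $\lambda\lim\langle g_{h_j},g_{h_l}\rangle$, and $\Lambda_{jl}=(1-\lambda)\lim\langle g_{h_j},g_{h_l}\rangle$. Then (A.2) holds with $c_0=1/(1-\lambda)$.

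In the mirror schemes, the uncentered summand is $(w_ie_h+\eta_{bi}v_io_h)/(n\delta_n)$, where $\eta_{0i}=1$ and $\eta_{bi}=\xi_{bi}$ for $b\ge1$. Up to $O(1/n)$, the covariance of $S_b(h)$ and $S_{b'}(h')$ is
$$\mathbb Ew^2\,\langle e_h,e_{h'}\rangle+1\{b=b'\}\,\mathbb Ev^2\,\langle o_h,o_{h'}\rangle+\mathbb E(wv)\big[1\{b'=0\}\langle e_h,o_{h'}\rangle+1\{b=0\}\langle o_h,e_{h'}\rangle\big].$$
In the weighted scheme $\mathbb E(wv)=0$. In the plain scheme the last term tends to zero by (A9), because
$$4Pe_ho_{h'}=P(g_hg_{h'}-g_{-h}g_{-h'})+P(g_{-h}g_{h'}-g_hg_{-h'}).$$
The first two terms give the covariances of $V$ and $O_b$. Finally, $\mathbb Ev^2\ge1$ and $g_{\pm h}^2\le2e_h^2+2o_h^2$, so (A8) gives (A.2) with $c_0=2(1+L)$. ∎

The next lemma is a form of Nazarov's inequality [18] that does not involve the number of coordinates. The proof follows his argument.

**Lemma A.3.** *Let $(O_1,\dots,O_J)$ be a centered Gaussian vector with all variances at least $\sigma^2>0$. For all real $m_j$ and $y$, and all $t>0$,*
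$$\mathbb P\Big(y<\max_j(m_j+O_j)\le y+t\Big)\le\frac t\sigma\Big(1+\frac{\mathbb E\max_j|O_j|}\sigma\Big).$$

*Proof.* Write $O_j=\sigma_ju_j'\zeta$, with $|u_j|=1$ and $\zeta$ standard normal. Put $d_j=(y-m_j)/\sigma_j$ and $M=\max_j(u_j'\zeta-d_j)$. The event implies $0<M\le t/\sigma$. It suffices to bound the density of $M$ by $1+\mathbb E\max_j|u_j'\zeta|$. Since the $d_j$ can be shifted, it suffices to do so at zero.

After deleting redundant indices, the $u_j$ are distinct, so the maximizing index is almost surely unique. Let $D=\{x:u_j'x\le d_j\text{ for all }j\}$ and $\Pi_j\zeta=\zeta-(u_j'\zeta-d_j)u_j$. The vector $\Pi_j\zeta$ is independent of $u_j'\zeta$. Hence the density of $M$ at zero is $\sum_j\Phi'(d_j)\mathbb P(\Pi_j\zeta\in D)$, where $\Phi$ is the standard normal distribution function.

On the event $N_j=\{u_j'\zeta>d_j,\ \Pi_j\zeta\in D\}$, the point $\Pi_j\zeta$ is the nearest point of $D$ to $\zeta$, and $\zeta-\Pi_j\zeta$ is a positive multiple of $u_j$. The events $N_j$ are therefore disjoint. Since $\Phi'(d)\le(1+d^+)(1-\Phi(d))$, the density is at most $\sum_j(1+d_j^+)\mathbb P(N_j)$. On $N_j$ we have $d_j^+\le\max_l|u_l'\zeta|$, which gives the bound. ∎

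**Lemma A.4.** *For fixed $B$, the vector $\tilde Y=(\tilde Y_0,\dots,\tilde Y_B)$ is tight. Every subsequential weak limit $Y^*$ is exchangeable and satisfies $\mathbb P(Y_0^*=Y_1^*>0)=0$. For $b\ge1$, we have $Y_b\ge\tilde Y_b$ in the shared scheme and $Y_b=\tilde Y_b+o_p(1)$ in the mirror schemes.*

*Proof. Step 1: localization.* By Lemma A.1(a), and (A6) for the mirror schemes, there is $\Xi=O_p(1)$ such that
$$|S_b(h)|\le\tfrac14\bar\Delta(h)+\Xi\qquad\text{for all }h\in C-\theta_0\text{ and }b\le B.\tag{A.3}$$
Since $S_b(0)=0$, we have $0\le\tilde Y_b\le\Xi$. Let $\tilde Y^K_b=\sup_{C_K}(S_b-\bar\Delta)$ and $q_K=\limsup_n\mathbb P(\Xi>K/4)$. Then $q_K\to0$ as $K\to\infty$, and $\tilde Y=\tilde Y^K$ when $\Xi\le K/4$.

Let $b\ge1$. In the shared scheme, $Y_b=\sup(S_b-\lambda\bar\Delta)\ge\tilde Y_b$ by (A1). In the mirror schemes, $Y_b$ is the supremum of $S_b(h)-\{\bar\Delta(h)+\bar\Delta(-h)\}/2$, which is at most $\Xi-\bar\Delta(h)/4$. When $\Xi\le K/4$, this supremum too can be restricted to $C_K$. By (A7) it then differs from $\tilde Y_b^K$ by $o(1)$. Hence $Y_b=\tilde Y_b+o_p(1)$.

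*Step 2: exchangeability.* Fix $K$. Refine the given subsequence so that $(\tilde Y,\tilde Y^K)\rightsquigarrow(Y^*,Y^{*K})$. Then $\mathbb P(Y^*\ne Y^{*K})\le q_K$.

Let $\varepsilon>0$. By (A2) and (A3), $C_K$ can be partitioned into a number of cells bounded in $n$, such that $P(g_{\pm h}-g_{\pm h'})^2\le\varepsilon^2n\delta_n^2$ for $h,h'$ in a common cell. Choose $h_j$ in the $j$th cell, and let $m_j\in[-K,0]$ be the supremum of $-\bar\Delta$ over that cell. Then $|\tilde Y_b^K-\max_j\{m_j+S_b(h_j)\}|$ is at most the largest oscillation of $S_b$ over a cell. By Lemma A.1(b), the expectation of that oscillation is at most $2\omega_{K'}(\varepsilon)+o(1)$.

Pass to a further subsequence along which the number of cells is constant, the $m_j$ converge, and Lemma A.2 applies. Writing $m_j$ for the limits, put
$$Y_b^\varepsilon=\max_j(m_j+V_j+O_{bj}).$$
The vector $Y^\varepsilon$ is exchangeable, and the oscillation bound shows that $Y^\varepsilon\rightsquigarrow Y^{*K}$ as $\varepsilon\downarrow0$. So $Y^{*K}$ is exchangeable. Letting $K\to\infty$ shows that $Y^*$ is exchangeable.

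*Step 3: ties.* Fix $\tau,t>0$ and a small $\sigma\in(0,1)$. Call $j$ *small* if $\Lambda_{jj}<\sigma^2$. By (A.2), Lemma A.1(b) with $u'=0$, and Fatou's lemma,
$$\mathbb E\max_{j\text{ small}}|V_j+O_{0j}|\le2\omega_{K'}(\sqrt{c_0}\,\sigma).$$
By Jensen's inequality, Lemma A.1(a) and Fatou's lemma,
$$\mathbb E\max_j|O_{0j}|\le\mathbb E\max_j|V_j+O_{0j}|\le c_K.$$
Neither bound depends on $\varepsilon$. Since $m_j\le0$, the first bound controls the probability that a small index gives a value above $\tau$ in $Y_0^\varepsilon$. For the remaining indices, condition on $(V,O_1)$ and apply Lemma A.3. This gives
$$\mathbb P\big(Y_0^\varepsilon>\tau,\ |Y_0^\varepsilon-Y_1^\varepsilon|<t\big)\le\frac{2\omega_{K'}(\sqrt{c_0}\,\sigma)}\tau+\frac{c_Kt}{\sigma^2}.$$
The event is defined by an open set, so the same bound holds for $Y^{*K}$. Letting $t\downarrow0$ and then $\sigma\downarrow0$ gives $\mathbb P(Y_0^*=Y_1^*>\tau)\le q_K$. Now let $K\to\infty$ and $\tau\downarrow0$. ∎

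**Proof for Theorem 4.1.** *Parts (a) and (b), with $B$ fixed.* It suffices to argue along subsequences on which $\tilde Y\rightsquigarrow Y^*$. Let $Y'=\tilde Y$ in the shared scheme and $Y'=Y$ in the mirror schemes. By Lemma A.4, $Y'\rightsquigarrow Y^*$, $Y'_0=Y_0$ and $Y'_b\le Y_b$.

We have $\theta_0\notin\mathcal I_n$ if and only if $\#\{b\ge1:Y_b\ge Y_0\}<k$. Since $k\le B$ and $Y_b\ge0$, this forces $Y_0>0$. For $\tau>0$, noncoverage therefore implies that either $0<Y_0\le\tau$, or $Y'$ lies in the closed set
$$D_\tau=\big\{y:y_0\ge\tau,\ \#\{b\ge1:y_b>y_0\}<k\big\}.$$
Because $Y^*$ has no ties above zero,
$$\mathbb P(Y^*\in D_\tau)\le\mathbb P\big(\#\{b\ge1:Y_b^*\ge Y_0^*\}<k\big)\le\frac k{B+1}.$$
The last inequality follows from exchangeability, since at most $k$ coordinates of a vector can be matched or exceeded by fewer than $k$ others. The portmanteau theorem and (A5) give (a).

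Under the condition in (b), (A5) implies $Y_0^*>0$ almost surely. By Lemma A.4, the coordinates of $Y^*$ are then almost surely distinct, and the rank of $Y_0^*$ is uniform. Since $Y\rightsquigarrow Y^*$, the continuous mapping theorem shows that $p(\theta_0)$ is asymptotically uniform on $\{1/(B+1),\dots,1\}$.

*Parts (a) and (b), with $B\to\infty$.* Let $p_m$ be the value of $p(\theta_0)$ computed from the first $m$ draws. Given the data and the $\xi_{0i}$, the indicators $1\{T_b(\theta_0)\ge T_0(\theta_0)\}$ are i.i.d. Hence $\mathbb E(p_B-p_m)^2\le c/m$ for $B\ge m$. For small $t>0$ and large $m$, the fixed case gives
$$\limsup_n\mathbb P(p_B\le\alpha)\le\alpha+t+\frac c{mt^2}.$$
Under the condition in (b), it also gives
$$\liminf_n\mathbb P(p_B\le\alpha)\ge\alpha-t-\frac1{m+1}-\frac c{mt^2}.$$
Let $m\to\infty$ and then $t\downarrow0$.

*Part (c).* For $b\ge1$ and a constant $t>0$ chosen below, let $\Xi_b\ge0$ be the largest value of $\sup_{\mathcal U}(|\nu|-t\bar\Delta)$ over $\nu\in\{\nu_0^\pm,\nu_b^\pm\}$. The $\Xi_b$ are identically distributed, and they are $O_p(1)$ by Lemma A.1(a). We claim that, simultaneously for all $\theta=\theta_0+s\in C$,
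$$T_b(\theta)\ge T_0(\theta)\quad\Longrightarrow\quad s\in\operatorname{conv}U_{c(1+\Xi_b)}.\tag{A.4}$$

In the shared scheme, take $t=\min\{\lambda,(1-\lambda)/4\}$. Evaluating $X_0$ at $h=-s$ gives
$$T_0(\theta)/(n\delta_n)\ge\bar\Delta(s)-\nu_0^+(s)\ge(1-t)\bar\Delta(s)-\Xi_b .$$
For every $h\in C-\theta$,
$$X_b(\theta,h)/(n\delta_n)=\nu_b^+(s+h)-\lambda\bar\Delta(s+h)-\nu_b^+(s)+\lambda\bar\Delta(s)\le(\lambda+t)\bar\Delta(s)+2\Xi_b .$$
So $T_b(\theta)\ge T_0(\theta)$ implies $\bar\Delta(s)\le6\Xi_b/(1-\lambda)$.

In the mirror schemes, take $t=1/(4+4L)$. Since $A^+_{bi}+A^-_{bi}=w_i$ for all $b\ge0$, the term $-\sum_iw_ig_s(z_i)$ is common to all the $X_b(\theta,h)$. Remove it and divide by $n\delta_n$. Then $X_0(\theta,-s)$ becomes $\nu_0^-(2s)$. With $u=s+h$ and $u'=s-h$, $X_b(\theta,h)$ becomes
$$\nu_b^+(u)+\nu_b^-(u')-\tfrac12\Gamma,\qquad\Gamma=\bar\Delta(u)+\bar\Delta(u').$$
If $T_b(\theta)\ge T_0(\theta)$, the last expression exceeds $\nu_0^-(2s)-1$ for some $h$. By (A6), $\bar\Delta(2s)\le L(\Gamma+1)$. Therefore
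$$\tfrac12\Gamma\le1+t\Gamma+tL(\Gamma+1)+3\Xi_b\le2+\tfrac14\Gamma+3\Xi_b .$$
Hence $\Gamma\le8+12\Xi_b$. Since $s=(u+u')/2$, this proves (A.4).

A point of $\mathcal I_n$ satisfies $T_b(\theta)\ge T_0(\theta)$ for at least $k$ values of $b$, and $k\ge\alpha B/2$. By (A.4) and Markov's inequality,
$$\mathbb P(\mathcal I_n\not\subset\theta_0+\operatorname{conv}U_K)\le\frac2\alpha\,\mathbb P\{c(1+\Xi_1)>K\}.$$
This proves (c). ∎

**Proof for Theorem 4.2.** The function $\varphi(r)/r^\rho$ is continuous and increases strictly from zero, so $r_n$ is well defined for large $n$ and tends to zero. Put $\delta_n=\varphi(r_n)$, so that $n\delta_n^2=r_n^{2\rho}$. We verify the conditions of Theorem 4.1, with a larger constant in place of $L$.

By (B4), condition (A1) holds, and $u\in U_K$ implies $|u|\wedge1\le R$, where $R=(LK)^{1/\kappa}r_n$. Take $F_K=G_R$ if $R<1$, and $F_K=G_\infty$ otherwise. Then (B1) gives (A2), and gives (A3) with $\beta=\rho/\kappa$. Since
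$$n\delta_n=r_n^{2\rho}/\varphi(r_n)\ge r_n^{2\rho-\kappa}/\varphi(1)\to\infty,$$
(B2) gives (A4). For fixed $K$, the set $U_K$ lies in a ball of radius $O(r_n)$. Theorem 4.1(c) will therefore give the bound on $\mathcal I_n$.

For the mirror schemes, (A6) follows from (B4), because $\varphi$ is increasing and $\varphi(r)\le L\varphi(r/2)$. If $\Delta(u)/\Delta(-u)\to1$, then $|\Delta(u)-\Delta(-u)|=o(\Delta(u))$ uniformly on $U_K$, which gives (A7).

For $|s|,|t|\le M$ and small $r$, (B2) gives
$$r^{-2\rho}P(g_{rs}-g_{rt})^2\le2c_\eta L|s-t|^{2\rho}+4\eta M^{2\rho}.\tag{A.5}$$
Hence the convergence in (B3) is uniform on compact sets, and $\Sigma$ is continuous. By its definition, $\Sigma$ is homogeneous of degree $2\rho$. Let $\Sigma_e$ and $\Sigma_o$ be the covariances of the even and odd parts of $\mathcal Z_0$. By (B3), $\Sigma_o(h,h)>0$ for $h\ne0$. Compactness of the unit sphere gives $\Sigma_e(h,h)\le c\Sigma_o(h,h)$, and so (A8) holds. If $\Sigma(s,t)=\Sigma(-s,-t)$, uniform convergence also gives (A9).

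It remains to show that
$$\lim_{\tau\downarrow0}\limsup_n\mathbb P(Y_0\le\tau)=0,\tag{A.6}$$
which gives both (A5) and the condition in Theorem 4.1(b). Split $Pg_{rs}g_{rt}$ according to whether $G_{r|t|}\le c_\eta$. Using (B1), (B2) and the Cauchy–Schwarz inequality, we get
$$\frac{|\Sigma(s,t)|}{|s|^\rho|t|^\rho}\le Lc_\eta\Big(\frac{|s|}{|t|}\Big)^\rho+\sqrt{L\eta}.\tag{A.7}$$
The left side therefore tends to zero, uniformly, as $|s|/|t|\to0$.

By the proof of Lemma A.2, $S_0(r_n\,\cdot)$ has a Gaussian finite dimensional limit $G$. Its covariance is $\Sigma$ in the shared scheme and $\mathbb Ew^2\,\Sigma_e+\mathbb Ev^2\,\Sigma_o$ in the mirror schemes. In each case $\operatorname{Var}G(h)\ge c|h|^{2\rho}$ with $c>0$, and the covariance at $(s,t)$ is bounded by a multiple of $\max|\Sigma(\pm s,\pm t)|$.

Fix $J$ and $x\in(0,1)$, and put $t_j=x^j$ for $j\le J$. By (B5), choose $u_j\in C-\theta_0$ with $|u_j|/r_n\to t_j$. By (B4), $\bar\Delta(u_j)\le Lt_j^\kappa+o(1)$. Passing to subsequences along which $u_j/r_n$ converges, we obtain
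$$\limsup_n\mathbb P(Y_0\le t_J^\kappa)\le\sup_{|h_j|=t_j}\mathbb P\big(G(h_j)\le(L+1)t_j^\kappa\text{ for all }j\le J\big).$$
As $x\downarrow0$, the standardized thresholds tend to zero because $\kappa>\rho$, and the correlations tend to zero by (A.7). The right side tends to $2^{-J}$. Since $J$ is arbitrary, (A.6) follows. This proves (a)–(c).

For (d), we may take $\varphi(r)=r^2$, so that $r_n=n^{-\gamma}$. Symmetry of $\Sigma$ makes the even part $\mathcal Z_e$ and the odd part $\mathcal Z_o$ of $\mathcal Z_0$ independent. By Lemma A.1(b), Lemma A.2 and (A.5),
$$\Big(\frac{X_b(\theta_0,r_nh)}{n\delta_n}\Big)_{b\le B}\rightsquigarrow\Big(\mathcal Z_e(h)+\mathcal Z_{o,b}(h)-\tfrac12h'Hh\Big)_{b\le B}$$
uniformly on compact sets, where the $\mathcal Z_{o,b}$ are copies of $\mathcal Z_o$ that are independent of each other and of $\mathcal Z_e$. The limit is exchangeable and has continuous paths. Each coordinate has the law of $\mathcal Z_0(h)-\frac12h'Hh$.

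By (A.3), each limit process tends to $-\infty$ as $|h|\to\infty$, and $\hat h_b/r_n=O_p(1)$. A continuous Gaussian process with nondegenerate increments has almost surely at most one maximizer [12, Lemma 2.6]. The argmax theorem [21, Theorem 3.2.2], applied to the sum of the $B+1$ processes on $(\mathbb R^d)^{B+1}$, gives (d). ∎

**Proof for Theorem 4.3.** Put $\delta_n=1/n$ and $R=(LK/n)^{1/2}$. Take $F_K=G_R$ if $R<1$, and $F_K=G_\infty$ otherwise. Then (A1)–(A3) hold with $\beta=1/2$, and uniform integrability gives (A4). Since $\Delta\le PG_\infty$, we have $\Delta(u)\asymp(|u|\wedge1)^2$, which gives (A6). The two expansions give (A7)–(A9). They also give $P\psi=0$.

Let $\zeta_b^\pm=n^{-1/2}\sum_iA_{bi}^\pm\psi(z_i)$ and $\zeta_b=\zeta_b^+-\zeta_b^-$. By the central limit theorem, $\zeta_0,\dots,\zeta_B$ are asymptotically independent $N(0,\Omega)$ vectors. For each $u$, the difference $\nu_b^\pm(u/\sqrt n)-u'\zeta_b^\pm$ has mean zero and vanishing variance. By Lemma A.1(b), it is $o_p(1)$ uniformly on compact sets. Hence, uniformly over bounded $s$ and $h$,
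$$X_b\big(\theta_0+s/\sqrt n,\ h/\sqrt n\big)=h'\zeta_b-\tfrac12h'Hh-1\{b=0\}\,h'Hs+o_p(1).$$
By Lemma A.1(a), the left side is at most $-\frac14\bar\Delta((s+h)/\sqrt n)+O_p(1)$, uniformly over bounded $s$ and all $h$. The maximization can therefore be restricted to bounded $h$. This gives
$$T_b=\tfrac12\zeta_b'H^{-1}\zeta_b+o_p(1)\quad(b\ge1),\qquad T_0=\tfrac12(s-H^{-1}\zeta_0)'H(s-H^{-1}\zeta_0)+o_p(1).$$
The case $s=0$ also gives $\sqrt n(\hat\theta_n-\theta_0)=H^{-1}\zeta_0+o_p(1)$, and it gives (A.6) because $\Omega$ is positive definite. Theorem 4.1 now applies. ∎

**Proof for Theorem 3.1.** Under $P^{n,\ell}$, the function $\Delta(u)=\frac12\int_0^{|u|\wedge1}\mu$ is even, and
$$\frac{(|u|\wedge1)^2}{8\ell^2}\le\Delta(u)\le\frac{(|u|\wedge1)^2}8,\qquad Pg_ug_{u'}=\tfrac12(|u|\wedge|u'|\wedge1)\,1\{uu'>0\}.$$
Take $\delta_n=n^{-2/3}$ and $F_K=1\{|x|\le\ell(8K\delta_n)^{1/2}\}$. The functions $g_u$ form a VC subgraph class. Conditions (A1)–(A4) and (A6)–(A9) follow from the display, with $\beta=1/4$.

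For $h\ge0$, $S_0(n^{-1/3}h)$ converges to $\sigma\mathcal B(h)$ for some $\sigma>0$, and $\bar\Delta(n^{-1/3}h)\le h^2/8$. Since $\sup_{h\ge0}\{\sigma\mathcal B(h)-h^2/8\}>0$ almost surely, (A.6) holds. Theorem 4.1 gives (c).

For one observation, the $\chi^2$ divergence of $P^{n,\ell}$ from $P$ is at most
$$\frac43\cdot\frac12\int_{|x|\le\ell n^{-1/3}}\frac{x^2}4\,dx=\frac{\ell^3}{9n}.$$
The likelihood ratio of the sample thus has second moment at most $e^{\ell^3/9}$. So events whose probability vanishes under $P$ also have vanishing probability under $P^{n,\ell}$. This remains true with independent randomization.

Now let $S_0$ be the unweighted process, and let $\ell\ge q$. By Lemmas A.1 and A.2, $S_0(n^{-1/3}h)\rightsquigarrow\mathcal B(h)/\sqrt2$ uniformly on $[-\ell,\ell]$, where $\mathcal B$ is a two-sided Brownian motion. On this interval $0\le\bar\Delta(n^{-1/3}h)\le1/8$. Therefore
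$$\limsup_n\mathbb P^{n,\ell}(n^{1/3}|\hat\theta_n|\le q)\le\mathbb P\Big(\sup_{|h|\le q}\mathcal B(h)\ge\sup_{|h|\le\ell}\mathcal B(h)-\frac{\sqrt2}8\Big).$$
The right side tends to zero as $\ell\to\infty$. By contiguity, the inclusion assumed for $I_n$ also holds with probability tending to one under $P^{n,\ell}$. This proves (a).

For (b), (A.3) shows that $n^{1/3}\hat\theta_n$ is tight under $P=P^{n,1}$. Choose $q$ so that $\mathbb P(n^{1/3}|\hat\theta_n|\le q)\ge3/4$ for large $n$. For large $\ell$, the same probability under $P^{n,\ell}$ is eventually at most $1/4$. An estimator of it that is consistent under $P$ exceeds $1/2$ with probability tending to one. By contiguity it also does so under $P^{n,\ell}$, where it is therefore inconsistent. ∎

## REFERENCES

[1] ANDREWS, D. W. K. and BARWICK, P. J. (2012). Inference for parameters defined by moment inequalities: A recommended moment selection procedure. *Econometrica* **80** 2805–2826.

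[2] ANDREWS, D. W. K. and SOARES, G. (2010). Inference for parameters defined by moment inequalities using generalized moment selection. *Econometrica* **78** 119–157.

[3] ANDREWS, I. and MIKUSHEVA, A. (2016). Conditional inference with a functional nuisance parameter. *Econometrica* **84** 1571–1612.

[4] BERTAIL, P., POLITIS, D. N. and ROMANO, J. P. (1999). On subsampling estimators with unknown rate of convergence. *J. Amer. Statist. Assoc.* **94** 569–579.

[5] BESAG, J. and CLIFFORD, P. (1989). Generalized Monte Carlo significance tests. *Biometrika* **76** 633–642.

[6] CANAY, I. A., ROMANO, J. P. and SHAIKH, A. M. (2017). Randomization tests under an approximate symmetry assumption. *Econometrica* **85** 1013–1030.

[7] CATTANEO, M. D., JANSSON, M. and NAGASAWA, K. (2020). Bootstrap-based inference for cube root asymptotics. *Econometrica* **88** 2203–2219.

[8] CATTANEO, M. D., JANSSON, M. and NAGASAWA, K. (2024). Bootstrap-assisted inference for generalized Grenander-type estimators. *Ann. Statist.* **52** 1509–1533.

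[9] CHERNOZHUKOV, V., CHETVERIKOV, D. and KATO, K. (2014). Gaussian approximation of suprema of empirical processes. *Ann. Statist.* **42** 1564–1597.

[10] HEMERIK, J., GOEMAN, J. J. and FINOS, L. (2020). Robust testing in generalized linear models by sign flipping score contributions. *J. R. Stat. Soc. Ser. B* **82** 841–864.

[11] HONG, H. and LI, J. (2020). The numerical bootstrap. *Ann. Statist.* **48** 397–412.

[12] KIM, J. and POLLARD, D. (1990). Cube root asymptotics. *Ann. Statist.* **18** 191–219.

[13] KUCHIBHOTLA, A. K., BALAKRISHNAN, S. and WASSERMAN, L. (2024). The HulC: Confidence regions from convex hulls. *J. R. Stat. Soc. Ser. B* **86** 586–622.

[14] LEEB, H. and PÖTSCHER, B. M. (2006). Can one estimate the conditional distribution of post-model-selection estimators? *Ann. Statist.* **34** 2554–2591.

[15] LEE, S. M. S. and YANG, P. (2020). Bootstrap confidence regions based on M-estimators under nonstandard conditions. *Ann. Statist.* **48** 274–299.

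[16] LEINER, J., DUAN, B., WASSERMAN, L. and RAMDAS, A. (2025). Data fission: Splitting a single data point. *J. Amer. Statist. Assoc.* **120** 135–146.

[17] LI, J. (2024). Inference for constrained extremum estimators. Working paper.

[18] NAZAROV, F. (2003). On the maximal perimeter of a convex set in $\mathbb R^n$ with respect to a Gaussian measure. In *Geometric Aspects of Functional Analysis. Lecture Notes in Math.* **1807** 169–187. Springer, Berlin.

[19] ROSEN, A. M. and URA, T. (2020). Finite sample inference for the maximum score estimand. arXiv:1903.01511.

[20] TAKATSU, K. and KUCHIBHOTLA, A. K. (2025). Honest inference for stochastic optimization. arXiv:2501.07772.

[21] VAN DER VAART, A. W. and WELLNER, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer, New York.
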